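\documentclass[12pt,fleqn]{article}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\bs}{\boldsymbol}
\newtheorem{thm}{Theorem}
\allowdisplaybreaks

\title{Skewness ordering forces tail dependence in a non-normal skew-elliptical family}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The margins of a bivariate skew-elliptical distribution are linked by the quantile map $F_2^{-1}\circ F_1$. We ask for which families this map is convex whenever the second margin has the larger skewness parameter. Assuming only that there is no atom at the centre, we show that such a family is either the skew normal or is tail dependent at every parameter value. The non-normal radial tails which occur are, up to asymptotic equivalence, exactly those which are convex on a log-log scale. When the underlying planar density is positive and continuous, all powers of the radial survival function have the property if and only if one explicit function is convex and non-decreasing.
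\end{abstract}

\section{Background and Motivation}

For a random vector $\textbf{X}=(X_1,X_2)^T$ with continuous marginal distribution functions $F_1,F_2$, put
\begin{equation*}
\lambda_L(u)=\frac{P(X_1\le F_1^{-1}(u),\,X_2\le F_2^{-1}(u))}{u},\qquad \lambda_L=\lim_{u\to0^+}\lambda_L(u).
\end{equation*}
The vector is lower tail dependent if this limit exists and is positive, and upper tail dependent if the same is true of $-\textbf{X}$. The bivariate skew-$t$ distribution with $\eta$ degrees of freedom is always tail dependent (Fung and Seneta (2010)), and Fung and Seneta (2014) obtained the rate $u^{2/\eta}$ for the convergence of $\lambda_L(u)$. Their argument rests on an expansion of the form
\begin{equation}
c(y)=F_2^{-1}(F_1(y))=k_0\,y\bigl(1+k_1y^{-2}+O(y^{-4})\bigr),\quad y\to-\infty, \label{c}
\end{equation}
which describes how the quantile-quantile plot of the two margins bends away from its asymptote. They regard the tail behaviour they found as evidence that the skew-$t$ is an appropriate skew extension of the $t$.

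The bending of $c$ is also the subject of a much older criterion for skew families. According to van Zwet (1964), $F_2$ is more skew to the right than $F_1$ when $c$ is convex, and a parameter measures skewness when it orders the family in this sense. This criterion involves the margins alone, whereas tail dependence involves the copula alone. In this paper we ask whether the two are connected: \emph{if the skewness parameter of a skew-elliptical family orders its margins in van Zwet's sense, must the family be tail dependent?}

The answer is yes, apart from the skew normal, for all families without an atom at the centre. We also determine, up to asymptotic equivalence, the radial tails which ordered families can have. One consequence is that the skew normal is the only ordered family with all moments finite.

The closest earlier work we know of treats the two properties separately. Arevalillo and Navarro (2019) studied van Zwet's order for the skew normal. Azzalini and Regoli (2012) ordered skew-symmetric families in the usual stochastic sense, and Chen, Hansen and Tong (2026) verify that the moment skewness of the skew-$t$ increases with its skewness parameter when $\eta>3$. On the other side, a regularly varying radius is known to produce tail dependence: see Hult and Lindskog (2002) and Schmidt (2002) for elliptical distributions, and Joe and Li (2019) for skew-elliptical ones. Our task is to deduce regular variation from the ordering.

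\section{The Bivariate Skew-Elliptical Distribution}

Let $\textbf{U}=(U_0,U_1,U_2)^T$ be spherically symmetric, with $P(\textbf{U}=\textbf{0})=0$. For $|\rho|<1$ and $\bs\theta\in\mathbb R^2$, put $Y_1=U_1$ and $Y_2=\rho U_1+\sqrt{1-\rho^2}\,U_2$, and let
\begin{equation}
\textbf{X}\stackrel{d}{=}\bigl((Y_1,Y_2)^T\mid U_0<\theta_1Y_1+\theta_2Y_2\bigr). \label{def}
\end{equation}
This is the construction of Branco and Dey (2001); see also Azzalini and Capitanio (2003). A \emph{family} is obtained by fixing the law of $\textbf{U}$ and varying $\rho$ and $\bs\theta$. A normal $\textbf{U}$ gives the skew normal. Multiplying it by an independent factor $V^{-1/2}$ gives the variance mixtures of the skew normal, of which $V\sim\Gamma(\frac\eta2,\frac\eta2)$ is the skew-$t$.

Let $(Y,T)$ be distributed as two coordinates of $\textbf{U}$, and write
\begin{equation*}
R=\sqrt{Y^2+T^2},\qquad H(r)=P(R>r),\qquad G_\lambda(y)=2P(Y\le y,\ T<\lambda Y).
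\end{equation*}
By spherical symmetry $F_i=G_{\lambda_i}$, where
\begin{equation*}
\lambda_1=\frac{\theta_1+\rho\theta_2}{\sqrt{1+\theta_2^2(1-\rho^2)}},\qquad
\lambda_2=\frac{\theta_2+\rho\theta_1}{\sqrt{1+\theta_1^2(1-\rho^2)}},
\end{equation*}
and every pair $(\lambda_1,\lambda_2)$ occurs for some $\rho$ and $\bs\theta$.

The survival function $H$ of any positive random variable defines a spherical pair $(Y,T)$, and hence distributions $G_\lambda$. We say that $H$ \emph{generates a bivariate family} if it arises from some $\textbf{U}$, and that $H$ is \emph{normal} if $\log H(r)$ is a multiple of $r^2$, which is the case of normal $\textbf{U}$. We call $H$ \emph{ordered} if
\begin{equation}
G_\mu^{-1}\circ G_\lambda\ \text{ is convex on }\{y:0<G_\lambda(y)<1\} \label{ord}
\end{equation}
for all $\lambda<\mu$. We call it \emph{ordered near symmetry} if (\ref{ord}) holds merely along some sequence of pairs $\lambda_n<\mu_n$ with $\lambda_n,\mu_n\to0$.

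Polar coordinates give, for $y>0$,
\begin{equation}
1-G_\lambda(y)=G_{-\lambda}(-y)=\frac1\pi\int_{-\infty}^{\lambda}H\bigl(y\sqrt{1+x^2}\bigr)\frac{dx}{1+x^2}, \label{tail}
\end{equation}
so that for all $y$
\begin{equation}
G_\lambda(y)-G_\mu(y)=\frac1\pi\int_\lambda^\mu H\bigl(|y|\sqrt{1+x^2}\bigr)\frac{dx}{1+x^2}. \label{diff}
\end{equation}
Conditioning on $R$ shows that $G_\lambda$ has the density
\begin{equation}
f_\lambda(y)=\frac1\pi E\left[\frac{n_\lambda(R,y)}{\sqrt{R^2-y^2}};\,R>|y|\right], \label{dens}
\end{equation}
where $n_\lambda(R,y)$ counts how many of the two numbers $\pm\sqrt{R^2-y^2}$ lie below $\lambda y$. This count is $1$ when $R>|y|\sqrt{1+\lambda^2}$. We write $f=f_0$ for the density of $Y$. Since $\int_{-b}^b(b^2-t^2)^{-1/2}dt=\pi$, Fubini's theorem inverts (\ref{dens}):
\begin{equation}
H(r)=\int_{-\infty}^\infty f\bigl(\sqrt{r^2+t^2}\bigr)\,dt=2\int_r^\infty\frac{yf(y)}{\sqrt{y^2-r^2}}\,dy,\qquad r\ge0. \label{abel}
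\end{equation}

We shall prove that a non-normal $H$ which is ordered near symmetry satisfies
\begin{equation}
\log H(e^t)=\psi(t)+o(1)\quad\text{as }t\to\infty,\quad\text{with $\psi$ convex}, \label{main}
\end{equation}
that this yields $\lambda_L>0$, and that every convex $\psi$ tending to $-\infty$ arises from an ordered family. Section 3 contains the necessary and the sufficient conditions on the quantile map which we need. The main result is in Section 4. Section 5 turns to the convergence rate and to the standard families.

\section{Quantile results}

We begin by letting both skewness parameters tend to zero. No smoothness of $H$ is assumed.

\begin{thm}\label{nec}
If $H$ is ordered near symmetry, then $R$ is unbounded, and there is an even convex function $w$ on $\mathbb R$, positive away from $0$, such that
\begin{equation}
\pi w(y)f(y)=H(|y|)\quad\text{for almost all }y. \label{w}
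\end{equation}
\end{thm}

\begin{proof}
Let $r^*\le\infty$ be the upper endpoint of $R$. Put $c_n=G_{\mu_n}^{-1}\circ G_{\lambda_n}$, $\delta_n=\mu_n-\lambda_n$ and $w_n(y)=(c_n(y)-y)/\delta_n$. Each $w_n$ is convex and non-negative. Since $G_{\mu_n}(c_n(y))=G_{\lambda_n}(y)$, equation (\ref{diff}) gives
\begin{equation}
\int_0^{w_n(y)}f_{\mu_n}(y+\delta_nz)\,dz=\frac1{\pi\delta_n}\int_{\lambda_n}^{\mu_n}H\bigl(|y|\sqrt{1+x^2}\bigr)\frac{dx}{1+x^2}. \label{wn}
\end{equation}
The right side is at most $1/\pi$, and it tends to $H(|y|)/\pi$ because $H$ is right-continuous.

If $0<b<b'<r^*$, then by (\ref{dens}), for all large $n$,
\begin{equation*}
f_{\mu_n}(y)\ge\pi^{-1}E[R^{-1};R>b']>0\qquad\text{for }|y|\le b.
\end{equation*}
Hence the $w_n$ are eventually uniformly bounded on each compact subset of $(-r^*,r^*)$. Being convex, they converge locally uniformly along a subsequence to a convex function $w$.

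On a compact set where $w_n\le K$, the $L^1$ distance between the left side of (\ref{wn}) and $w_nf$ is at most
\begin{equation*}
K\|f_{\mu_n}-f\|_1+\int_0^K\|f(\cdot+\delta_nz)-f\|_1\,dz.
\end{equation*}
This tends to $0$, since $\|f_\mu-f\|_1\le2P(|T|\le|\mu Y|)$ and translation is continuous in $L^1$. So (\ref{w}) holds almost everywhere on $(-r^*,r^*)$.

There $f$ is even and $0<f<\infty$ almost everywhere, so $w$ is even and almost everywhere positive. By convexity it is non-decreasing and positive on $(0,r^*)$. If $r^*$ were finite, (\ref{dens}) and (\ref{w}) would give $w(y)\le\sqrt{(r^*)^2-y^2}$, which tends to $0$ as $y\uparrow r^*$. Thus $r^*=\infty$.
\end{proof}

By (\ref{dens}), the function $w$ is a version of $E(|T|\mid Y=y)$.

For a sufficient condition, suppose that $(Y,T)$ has a positive continuous density $g(\sqrt{y^2+t^2})$ on the plane. Define $\sigma>0$ by
\begin{equation}
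\sigma(r)^2=\frac{H(r)}{2\pi g(r)},\quad\text{equivalently}\quad H(r)=\exp\left(-\int_0^r\frac{x\,dx}{\sigma(x)^2}\right). \label{sigma}
\end{equation}
Replacing $H$ by $H^p$ replaces $\sigma$ by $\sigma/\sqrt p$. For the skew-$t$ we have $H(r)=(1+r^2/\eta)^{-\eta/2}$, so that, up to scale, taking powers just changes the degrees of freedom. For general $H$ it supplies an analogous tail weight parameter.

\begin{thm}\label{suf}
If $(Y,T)$ has a positive continuous density, the following are equivalent:
\begin{itemize}
\item[(a)] $\sigma$ is convex and non-decreasing on $[0,\infty)$;
\item[(b)] $H^p$ is ordered for every $p>0$;
\item[(c)] $H^p$ is ordered near symmetry for arbitrarily large $p$.
\end{itemize}
When they hold, each $H^p$ generates a bivariate family.
\end{thm}

\begin{proof}
Write $g(y,t)$, $\sigma(y,t)$ and $H(y,t)$ for the values of these functions at $\sqrt{y^2+t^2}$. Since $g(y,\cdot)$ is even, for every real $s$
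\begin{equation*}
J(y,s):=\int_s^\infty t\,g(y,t)\,dt=\frac{H(y,s)}{2\pi}=\sigma(y,s)^2g(y,s).
\end{equation*}
Put $D(y,s)=\int_s^\infty g(y,t)\,dt$. This is continuous, since $D(y,s)\le1/(2\pi s)$ for $s>0$ makes the integral converge uniformly in $y$. Let
\begin{equation*}
m(y,s)=J(y,s)/D(y,s)=E(T\mid T>s,\ Y=y).
\end{equation*}
Then $m>\max(s,0)$, and differentiation gives
\begin{equation}
\frac{\partial m}{\partial s}=\frac{m(m-s)}{\sigma(y,s)^2}. \label{ric}
\end{equation}
Also $m\to0$ as $s\to-\infty$. So $m(y,\cdot)$ is an increasing $C^1$ diffeomorphism of $\mathbb R$ onto $(0,\infty)$.

\medskip
\noindent\emph{(a) implies (b).} It suffices to take $p=1$. We first show that $m$ is jointly convex. For constant $\sigma$ this is the convexity of the normal hazard rate, due to Sampford (1953). The simultaneous parametrisation below is modelled on transport proofs of Brunn--Minkowski inequalities, which go back to Henstock and Macbeath (1953).

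Fix two points $(y_j,s_j)$, $j=1,2$, and let $m_j=m(y_j,s_j)$. For $\tau\ge0$ define $s_j(\tau)$ by $m(y_j,s_j(\tau))=m_je^\tau$. Then $s_j(0)=s_j$, $s_j(\tau)\to\infty$, and by (\ref{ric})
\begin{equation*}
s_j'(\tau)=\frac{\sigma(y_j,s_j(\tau))^2}{m_je^\tau-s_j(\tau)}.
\end{equation*}
Let a bar denote the average over $j=1,2$. By (a), $\sigma(y,s)$ is convex on the plane. The function $x^2/z$ is jointly convex for $x,z>0$ and increases in $x$. Therefore
\begin{equation}
\bar s'(\tau)\ge\frac{\sigma(\bar y,\bar s(\tau))^2}{\bar me^\tau-\bar s(\tau)}. \label{super}
\end{equation}
Consider $\Phi(\tau)=D(\bar y,\bar s(\tau))-J(\bar y,\bar s(\tau))/(\bar me^\tau)$. Using $J=\sigma^2g$ and (\ref{super}),
\begin{equation*}
\Phi'(\tau)=\frac{g(\bar y,\bar s(\tau))}{\bar me^\tau}\Bigl\{\sigma(\bar y,\bar s(\tau))^2-\bigl(\bar me^\tau-\bar s(\tau)\bigr)\bar s'(\tau)\Bigr\}\le0.
\end{equation*}
As $\Phi(\tau)\to0$, we get $\Phi(0)\ge0$, that is, $m(\bar y,\bar s(0))\le\bar m$. So $m$ is midpoint convex and continuous, and hence convex.

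Now $f_\lambda(y)=2D(y,-\lambda y)>0$. By (\ref{diff}) and the implicit function theorem, each quantile $Q=G_\lambda^{-1}(u)$ satisfies
\begin{equation*}
\frac{dQ}{d\lambda}=v_\lambda(Q),\qquad v_\lambda(y)=\frac{m(y,-\lambda y)}{1+\lambda^2},
\end{equation*}
and $v_\lambda$ is convex. For the quantiles $Q_1<Q_2<Q_3$ at any three fixed levels,
\begin{equation*}
\frac{d}{d\lambda}\log\frac{Q_3-Q_2}{Q_2-Q_1}
=\frac{v_\lambda(Q_3)-v_\lambda(Q_2)}{Q_3-Q_2}-\frac{v_\lambda(Q_2)-v_\lambda(Q_1)}{Q_2-Q_1}\ge0.
\end{equation*}
So the ratio is at least as large at $\mu$ as at $\lambda<\mu$. This says that the slopes of successive chords of $G_\mu^{-1}\circ G_\lambda$ do not decrease, which is (\ref{ord}).

\medskip
\noindent\emph{(c) implies (a).} Let $w_p(y)$ be the function $m(y,0)$ formed from $H^p$. It is continuous and satisfies (\ref{w}) for $H^p$, so by Theorem \ref{nec} it is convex for arbitrarily large $p$. By (\ref{sigma}),
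\begin{equation*}
\frac1{w_p(y)}=\int_0^\infty\frac{p}{\sigma(y,t)^2}\exp\left(-p\int_0^t\frac{x\,dx}{\sigma(y,x)^2}\right)dt.
\end{equation*}
The range $t>1$ contributes at most $1$, as is seen by inserting a factor $t$. On $[0,1]$ the function $\sigma(y,\cdot)$ is bounded above and away from zero. Substituting $t=z/\sqrt p$ there, dominated convergence gives
\begin{equation*}
\sqrt p\,w_p(y)\to\sqrt{2/\pi}\,\sigma(|y|)\quad\text{as }p\to\infty.
\end{equation*}
So $\sigma(|y|)$ is convex on $\mathbb R$, which is (a). That (b) implies (c) is trivial.

\medskip
Finally, under (a), $g=H/(2\pi\sigma^2)$ is decreasing, and hence so is $f$ on $(0,\infty)$. By Khintchine's theorem $Y$ is distributed as the product of a positive variable and an independent uniform variable on $(-1,1)$. A coordinate of a uniform point on the unit sphere of $\mathbb R^3$ is uniform on $(-1,1)$. Thus $f$ is the marginal density of a spherical $\textbf{U}$, and by (\ref{abel}) this $\textbf{U}$ gives rise to $H$. The same applies to $H^p$.
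\end{proof}

\section{Main result}

\begin{thm}\label{mainthm}
\begin{itemize}
\item[(i)] If $H$ is ordered near symmetry and is not normal, then (\ref{main}) holds for a convex function $\psi$ on some half-line $[t_0,\infty)$. In particular $H$ is regularly varying with index $-\eta$, for some $0\le\eta<\infty$.
\item[(ii)] If such an $H$ generates a bivariate family, then every member of that family is both lower and upper tail dependent.
\item[(iii)] Conversely, for every convex $\psi$ on a half-line $[t_0,\infty)$ with $\psi(t)\to-\infty$, there is an ordered $H$ which generates a bivariate family and satisfies (\ref{main}).
\end{itemize}
\end{thm}

\begin{proof}
(i) Take $w$ from Theorem \ref{nec}. If $w$ were constant, substituting (\ref{w}) into (\ref{abel}) twice would give
\begin{equation*}
H(r)=\frac1{\pi^2w^2}\int_{\mathbb R^2}H\bigl(\sqrt{r^2+|z|^2}\bigr)\,dz=\frac2{\pi w^2}\int_r^\infty xH(x)\,dx,
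\end{equation*}
whence $H(r)=\exp(-r^2/(\pi w^2))$, which is normal. So $w$ is not constant, and by convexity
\begin{equation*}
w(y)/y\to L\in(0,\infty]\quad\text{as }y\to\infty.
\end{equation*}
Moreover $w(y)-yw'(y+)$ is non-increasing on $(0,\infty)$, so $w(y)/y$ is monotone for $y\ge e^{t_0}$, say.

We pass to a logarithmic scale. For $t\ge t_0$ and $x>0$ put
\begin{align*}
&h(t)=H(e^t),\qquad a(t)=\frac{2e^t}{\pi w(e^t)},\qquad s(t)=a(t)h(t),\\
&S(t)=\int_t^\infty s(z)\,dz,\qquad \kappa(x)=(1-e^{-2x})^{-1/2}.
\end{align*}
The function $a$ is positive, bounded, monotone and locally Lipschitz. The kernel $\kappa$ decreases to $1$, and $\int_0^\infty(\kappa-1)=\log2$. By (\ref{w}), $S(t)=P(|Y|>e^t)$, and (\ref{abel}) becomes
\begin{equation}
h(t)=\int_0^\infty s(t+x)\kappa(x)\,dx=S(t)+\int_0^\infty s(t+x)(\kappa(x)-1)\,dx. \label{vol}
\end{equation}
Since $s$ is bounded, the last expression shows that $h$, and hence $s$, is continuous.

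The transform $\hat\kappa(k)=\int_0^\infty e^{-kx}\kappa(x)\,dx$ is a decreasing diffeomorphism of $(0,\infty)$ onto itself. Define $k(t)>0$ by
\begin{equation}
a(t)\,\hat\kappa(k(t))=1. \label{root}
\end{equation}
Then $k(\cdot)$ is monotone and locally Lipschitz. It has a limit $\eta\in[0,\infty)$, and $\eta=0$ exactly when $L=\infty$. We shall show that $h$ is asymptotically proportional to
\begin{equation*}
M(t)=\exp\left(-\int_{t_0}^tk(z)\,dz\right).
\end{equation*}

We first do so for a smoothed version of $h$. For $k\ge0$ and $x\ge0$ let
\begin{align*}
\Omega_k(x)&=1+\int_0^\infty ke^{-kz}(\kappa(x+z)-1)\,dz,\\
N(t,k)&=\int_0^\infty s(t+x)\Omega_k(x)\,dx.
\end{align*}
The function $\Omega_k$ is non-increasing with limit $1$. It satisfies $\Omega_k'=k(\Omega_k-\kappa)$, and $\Omega_k(0)=k\hat\kappa(k)$ for $k>0$. Since $|\partial(ke^{-kz})/\partial k|\le1$, we have $|\partial\Omega_k/\partial k|\le\log2\le\Omega_k$, and so
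\begin{equation}
|\log N(t,k)-\log N(t,l)|\le|k-l|\qquad(k,l\ge0). \label{lip}
\end{equation}
Integration by parts gives
\begin{equation}
N(t,k)=\Omega_k(0)S(t)+\int_0^\infty S(t+x)\Omega_k'(x)\,dx. \label{parts}
\end{equation}
Here $S'=-s$ is bounded and continuous and $\Omega_k'$ is integrable, so we may differentiate. For $k>0$, using (\ref{vol}),
\begin{equation*}
\frac{\partial N}{\partial t}(t,k)=-kN(t,k)+kh(t)\{1-a(t)\hat\kappa(k)\}.
\end{equation*}
The last term vanishes at $k=k(t)$. Together with (\ref{lip}), this shows that the locally Lipschitz function $\log\{N(t,k(t))/M(t)\}$ has derivative at most $|k'(t)|$ in modulus, almost everywhere. Since $k(\cdot)$ is monotone and bounded, that function converges. By (\ref{lip}) again,
\begin{equation}
N(t,\eta)\sim C_1M(t). \label{NM}
\end{equation}
Here and below the $C_i$ are positive finite constants.

To remove the smoothing, let $\nu$ be the measure with density $-\Omega_\eta'/\Omega_\eta(0)$ on $(0,\infty)$. Its mass is $1-1/\Omega_\eta(0)<1$, so $\bar\nu=\sum_{n\ge0}\nu^{*n}$ is finite. Equation (\ref{parts}) reads
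\begin{equation*}
S(t)=\frac{N(t,\eta)}{\Omega_\eta(0)}+\int S(t+x)\,\nu(dx).
\end{equation*}
As $S$ is bounded, iteration yields $S(t)=\Omega_\eta(0)^{-1}\int N(t+x,\eta)\,\bar\nu(dx)$. The ratio $M(t+x)/M(t)$ is at most $1$ and tends to $e^{-\eta x}$. By (\ref{NM}) and dominated convergence, $S(t)\sim C_2M(t)$.

If $\eta=0$, then $a(t)\to0$, and (\ref{vol}) gives $0\le h(t)-S(t)=o(h(t))$. If $\eta>0$, then $a(t)\to a_\infty>0$, and the monotonicity of $h$ gives, for each $\delta>0$,
\begin{equation*}
(1+o(1))\{S(t)-S(t+\delta)\}\le\delta a_\infty h(t)\le(1+o(1))\{S(t-\delta)-S(t)\}.
\end{equation*}
Dividing by $\delta S(t)$ and letting $t\to\infty$ and then $\delta\to0$, we get $a_\infty h(t)/S(t)\to\eta$. In both cases
\begin{equation}
h(t)\sim C_3M(t)\quad\text{and}\quad s(t)/S(t)\to\eta. \label{hM}
\end{equation}
Thus $H$ is regularly varying with index $-\eta$.

If $w(y)/y$ is non-decreasing for $y\ge e^{t_0}$, then $k(\cdot)$ is non-increasing, and $\psi=\log(C_3M)$ is convex. Otherwise $w(y)/y$ is non-increasing there, and convexity gives $L\le w(y)/y\le L+w(0)/y$. By (\ref{root}), $k(t)=\eta+O(e^{-t})$, so (\ref{main}) holds with a linear $\psi$.

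\medskip
(ii) Let $H_3(y)=P(\|\textbf{U}\|>y)$. Since $|Y|$ is distributed as $\|\textbf{U}\|$ times an independent uniform variable on $(0,1)$, we have $H_3(y)=P(|Y|>y)+2yf(y)$ almost everywhere. By right-continuity and (\ref{hM}),
\begin{equation*}
H_3(e^t)=S(t)+s(t)\sim(1+\eta)S(t).
\end{equation*}
So $H_3$ is eventually continuous, and is regularly varying with index $-\eta$.

The remaining step is standard. The condition in (\ref{def}) involves only the direction of $\textbf{U}$. Hence $\textbf{X}\stackrel d=\|\textbf{U}\|(\xi_1,\xi_2)^T$, where $(\xi_1,\xi_2)$ is independent of $\|\textbf{U}\|$ and $|\xi_i|\le1$. Also $P(\xi_1<0,\xi_2<0)>0$, because the corresponding set of directions is open and non-empty. With $y_i=-F_i^{-1}(u)\to\infty$, put
\begin{equation*}
W_i(u)=\frac{H_3(y_i/|\xi_i|)}{H_3(y_i)}\,1_{\{\xi_i<0\}},\qquad W_i=|\xi_i|^\eta\,1_{\{\xi_i<0\}}.
\end{equation*}
Then $W_i(u)\le1$, $W_i(u)\to W_i$, and $u=H_3(y_i)\,EW_i(u)$ for small $u$. Therefore
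\begin{equation*}
\lambda_L(u)=E\min_{i=1,2}\frac{W_i(u)}{EW_i(u)}\longrightarrow E\min_{i=1,2}\frac{W_i}{EW_i}>0.
\end{equation*}
The vector $-\textbf{X}$ is the member of the family with parameters $\rho$ and $-\bs\theta$, so the upper tail is covered too.

\medskip
(iii) Replace $\psi$ to the left of $t_0+1$ by a supporting line at that point, and let $-k$ be its right derivative on $\mathbb R$. Then $k$ is bounded and non-increasing, and it is positive because $\psi\to-\infty$. The function
\begin{equation*}
\sigma_0(r)=\int_0^rk(\log x)^{-1/2}\,dx
\end{equation*}
is convex and increasing. Put
\begin{equation*}
\tilde k(t)=\frac{e^{2t}}{\sigma_0(e^t)^2}=\left(\int_0^\infty e^{-x}k(t-x)^{-1/2}\,dx\right)^{-2}.
\end{equation*}
Monotonicity of $k$ and Jensen's inequality give
\begin{equation*}
k(t)\le\tilde k(t)\le\int_0^\infty e^{-x}k(t-x)\,dx.
\end{equation*}
Hence $\tilde k$ is bounded, and $0\le\int_{\mathbb R}(\tilde k-k)\le k(-\infty)-k(\infty)$.

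For real $b$, define $H$ by (\ref{sigma}) with $\sigma(r)=\sigma_0(\max(r,e^b))$. For $t\ge b$ we have $-\log H(e^t)=\frac12\tilde k(b)+\int_b^t\tilde k$, so that
\begin{equation*}
\log H(e^t)-\psi(t)\to-\psi(b)-\tfrac12\tilde k(b)-\int_b^\infty(\tilde k-k).
\end{equation*}
This limit is continuous in $b$ and runs from $-\infty$ to $\infty$. Choose $b$ to make it zero. Then $H$ is a survival function satisfying (\ref{main}). Its $\sigma$ is positive, convex and non-decreasing, so Theorem \ref{suf} completes the proof.
\end{proof}

For example, when $\eta>0$, some ordered family has $H(r)\sim r^{-\eta}/\log r$, but none has $H(r)\sim r^{-\eta}\log r$.

Three ideas in part (i) have classical antecedents. The case of constant $w$ is a characterisation of normality by a conditional moment, of the kind given by Cambanis, Huang and Simons (1981). Deducing regular variation from a relation such as (\ref{vol}) is a Mercerian problem, as in Drasin and Shea (1976). Following the frozen root (\ref{root}) of a coefficient of bounded variation, which gives the finer conclusion (\ref{main}), is in the spirit of Levinson (1948).

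\section{Convergence rate and special cases}

Theorem \ref{mainthm} settles the tail to first order. Ordering also constrains the second-order term, which is the one that governs the rate of convergence of $\lambda_L(u)$.

\begin{thm}\label{second}
Let $\eta,\beta>0$ and $B\ne0$. There is an ordered $H$ with
\begin{equation}
H(r)=Ar^{-\eta}\bigl(1-Br^{-\beta}+o(r^{-\beta})\bigr)\quad\text{as }r\to\infty,\ \text{for some }A>0, \label{hall}
\end{equation}
if and only if $B(\beta-1)\ge0$. In that case $H$ can be chosen to generate a bivariate family. If $B(\beta-1)<0$, no $H$ satisfying (\ref{hall}) is even ordered near symmetry.
\end{thm}

\begin{proof}
Suppose that $H$ satisfies (\ref{hall}) and is ordered near symmetry. Take $w$ and $L$ as in the proof of Theorem \ref{mainthm}; here $L<\infty$ because $\eta>0$. Put $I_\gamma=\int_0^{\pi/2}\cos^\gamma\phi\,d\phi$. By (\ref{w}) and (\ref{tail}),
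\begin{align*}
\int_y^\infty\frac{H(x)}{w(x)}\,dx&=\int_0^{\pi/2}H(y/\cos\phi)\,d\phi\\
&=Ay^{-\eta}\bigl(I_\eta-BI_{\eta+\beta}\,y^{-\beta}+o(y^{-\beta})\bigr).
\end{align*}
The leading terms give $1/L=\eta I_\eta$. Subtracting from $\int_y^\infty H(x)(Lx)^{-1}dx$, we obtain
\begin{equation}
\int_y^\infty\frac{H(x)}{Lx\,w(x)}\{w(x)-Lx\}\,dx\sim AB\,\frac{(\eta+\beta)I_{\eta+\beta}-\eta I_\eta}{\eta+\beta}\,y^{-\eta-\beta}. \label{delta}
\end{equation}
The fraction on the right is positive, since $\gamma I_\gamma=\sqrt\pi\,\Gamma(\frac{\gamma+1}2)/\Gamma(\frac\gamma2)$ is strictly increasing. On the left, the first factor of the integrand is asymptotic to $AL^{-2}x^{-\eta-2}$, and $w(x)-Lx$ is non-increasing by convexity.

If $B>0$, the bound $w(x)-Lx\le w(0)$ shows that the positive quantity (\ref{delta}) is $O(y^{-\eta-1})$, so $\beta\ge1$. If $B<0$, then $w(x)-Lx$ is negative somewhere, and so is eventually below a negative constant. Then (\ref{delta}) is at most a negative multiple of $y^{-\eta-1}$, so $\beta\le1$.

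Conversely, let $B(\beta-1)\ge0$. The function
\begin{equation*}
\sigma(r)=\eta^{-1/2}\Bigl(r+\frac{B\beta}{2\eta}\,r^{1-\beta}\Bigr)
\end{equation*}
is convex, and it is positive and increasing on some $[r_0,\infty)$. Replace it by the constant $\sigma(r_0)$ on $[0,r_0]$. Then
\begin{equation*}
r/\sigma(r)^2=\eta/r-B\beta r^{-\beta-1}+O(r^{-2\beta-1}),
\end{equation*}
so (\ref{sigma}) gives (\ref{hall}), and Theorem \ref{suf} applies.
\end{proof}

To read this in terms of convergence rates, take the symmetric member $\bs\theta=\textbf{0}$ of a family satisfying (\ref{hall}). With $y=-F_1^{-1}(u)$ and $\phi_0=\frac12\arccos\rho$,
\begin{equation*}
\lambda_L(u)=\int_{\phi_0}^{\pi/2}H(y/\cos\phi)\,d\phi\Big/\int_0^{\pi/2}H(y/\cos\phi)\,d\phi.
\end{equation*}
Writing $I^0_\gamma=\int_{\phi_0}^{\pi/2}\cos^\gamma\phi\,d\phi$ and using $\pi u\sim AI_\eta y^{-\eta}$, we find
\begin{equation*}
\lambda_L(u)-\lambda_L\sim B\lambda_L\left(\frac{I_{\eta+\beta}}{I_\eta}-\frac{I^0_{\eta+\beta}}{I^0_\eta}\right)\left(\frac{\pi u}{AI_\eta}\right)^{\beta/\eta}.
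\end{equation*}
The first bracket is positive because $\cos^\beta\phi$ is decreasing. So ordering does not single out the exponent $2/\eta$ of the skew-$t$: every positive exponent occurs. What it fixes, for these symmetric members, is the side of approach. Convergence faster than $u^{1/\eta}$ must be from above, and slower convergence must be from below. This agrees with the positive constant found for the symmetric $t$ by Manner and Segers (2011).

We close by applying the results to the families in common use.

\medskip
\noindent\emph{Families with all moments finite.} A regularly varying $R$ cannot have all moments finite. So for every non-normal family with all moments finite there is $\lambda^*>0$ such that (\ref{ord}) fails for \emph{every} pair $-\lambda^*<\lambda<\mu<\lambda^*$. This covers (\ref{def}) when $\textbf{U}$ is Laplace, variance-gamma, normal inverse Gaussian, contaminated normal, Pearson type II, or non-normal exponential power. We make no claim about pairs far from symmetry.

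\medskip
\noindent\emph{Skew normal and skew-$t$.} Here $\sigma=1$ and $\sigma(r)=\sqrt{1+r^2/\eta}$ respectively, so both satisfy condition (a) of Theorem \ref{suf}.

\medskip
\noindent\emph{Skew-slash.} Here $V$ has density proportional to $v^{\eta/2-1}$ on $(0,1)$, and $H(r)=Ee^{-Vr^2/2}$. This family is ordered for every $\eta>0$. To see this, note that $q=\sigma^{-2}$ is the mean of the density proportional to $v^{\eta/2-1}e^{-vr^2/2}$ on $(0,1)$. If $\zeta$ is its variance, then $q'=-r\zeta$, so $\sigma$ is increasing and $q\le\eta/(\eta+2)$.

The beta density $\gamma v^{\gamma-1}$ with the same mean has $\gamma=q/(1-q)\le\eta/2$. The logarithm of the ratio of the first density to the second is therefore concave, so the ratio exceeds $1$ precisely on an interval, with endpoints $v_1,v_2$ say. Integrating $(v-v_1)(v-v_2)$ against the difference of the densities shows that $\zeta$ is at most the beta variance, $q(1-q)^2/(2-q)$.

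From $rH'+\eta H=\eta e^{-r^2/2}$ we get $j:=\eta-r^2q=\eta e^{-r^2/2}/H>0$, and so $j'=-r(1-q)j$. Also $j'=-2r(\sigma-r\sigma')/\sigma^3$. Hence $\sigma-r\sigma'=\frac12q^{-3/2}(1-q)j$, and
\begin{align*}
\frac{d}{dr}\log(\sigma-r\sigma')&=r\left\{\frac{(3-q)\zeta}{2q(1-q)}-(1-q)\right\}\\
&\le r(1-q)\left\{\frac{3-q}{4-2q}-1\right\}\le0.
\end{align*}
Since $(\sigma-r\sigma')'=-r\sigma''$, the function $\sigma$ is convex, and Theorem \ref{suf} applies.

\medskip
\noindent\emph{Stable families.} Let $\textbf{U}$ be spherical $\alpha$-stable with $0<\alpha<2$, so that $1/V$ is positive stable of index $\alpha/2$. The series for the stable density (Feller (1971), Section XVII.6) gives
\begin{equation*}
P(1/V>x)=a_1x^{-\alpha/2}-a_2\sin(\pi\alpha)\,x^{-\alpha}+O(x^{-3\alpha/2}),\qquad a_1,a_2>0.
\end{equation*}
The remainder bound holds for all $x>0$, being trivial for small $x$. Since $R^2$ is $1/V$ times an independent $\chi^2_2$ variable, for $\alpha\neq1$ we obtain (\ref{hall}) with $\eta=\beta=\alpha$ and with $B$ of the sign of $\sin\pi\alpha$. Then $B(\beta-1)<0$, and the family is not ordered. The case $\alpha=1$ is the skew-$t$ with one degree of freedom. So the Cauchy and the normal are the only spherical stable laws which give ordered families. The others are tail dependent, by the last step in the proof of Theorem \ref{mainthm}(ii), which shows that tail dependence does not in turn imply ordering.

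\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Arevalillo, J.M. and Navarro, H. (2019). A stochastic ordering based on the canonical transformation of skew-normal vectors. \emph{TEST} 28, 475--498.
\item Azzalini, A. and Capitanio, A. (2003). Distributions generated by perturbation of symmetry with emphasis on a multivariate skew $t$-distribution. \emph{J. R. Stat. Soc. B} 65, 367--389.
\item Azzalini, A. and Regoli, G. (2012). Some properties of skew-symmetric distributions. \emph{Ann. Inst. Statist. Math.} 64, 857--879.
\item Branco, M.D. and Dey, D.K. (2001). A general class of multivariate skew-elliptical distributions. \emph{J. Multivariate Anal.} 79, 99--113.
\item Cambanis, S., Huang, S. and Simons, G. (1981). On the theory of elliptically contoured distributions. \emph{J. Multivariate Anal.} 11, 368--385.
\item Chen, X., Hansen, P.R. and Tong, C. (2026). Convolution skew-$t$ distributions. arXiv:2610.41171.
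\item Drasin, D. and Shea, D.F. (1976). Convolution inequalities, regular variation and exceptional sets. \emph{J. Analyse Math.} 29, 232--293.
\item Feller, W. (1971). \emph{An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd ed. Wiley, New York.
\item Fung, T. and Seneta, E. (2010). Tail dependence for two skew $t$ distributions. \emph{Statist. Probab. Lett.} 80, 784--791.
\item Fung, T. and Seneta, E. (2014). Convergence rate to a lower tail dependence coefficient of a skew-$t$ distribution. \emph{J. Multivariate Anal.} 128, 62--72. arXiv:1312.0983.
\item Henstock, R. and Macbeath, A.M. (1953). On the measure of sum-sets I. \emph{Proc. London Math. Soc.} (3) 3, 182--194.
\item Hult, H. and Lindskog, F. (2002). Multivariate extremes, aggregation and dependence in elliptical distributions. \emph{Adv. Appl. Probab.} 34, 587--608.
\item Joe, H. and Li, H. (2019). Tail densities of skew-elliptical distributions. \emph{J. Multivariate Anal.} 171, 421--435.
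\item Levinson, N. (1948). The asymptotic nature of solutions of linear systems of differential equations. \emph{Duke Math. J.} 15, 111--126.
\item Manner, H. and Segers, J. (2011). Tails of correlation mixtures of elliptical copulas. \emph{Insurance Math. Econom.} 48, 153--160.
\item Sampford, M.R. (1953). Some inequalities on Mill's ratio and related functions. \emph{Ann. Math. Statist.} 24, 130--132.
\item Schmidt, R. (2002). Tail dependence for elliptically contoured distributions. \emph{Math. Methods Oper. Res.} 55, 301--327.
\item van Zwet, W.R. (1964). \emph{Convex Transformations of Random Variables}. Mathematisch Centrum, Amsterdam.
\end{list}

\end{document}
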